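# A Single Non-Degenerate Intrinsic ReLU Field: Stationarity Is Rigid on Surfaces but Not in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrinsic neural fields feed finitely many Laplace–Beltrami eigenfunctions into a multilayer perceptron. Koestler et al. proved that the resulting neural tangent kernel (NTK) is stationary on spheres and closed curves. We ask how far this result extends if the embedding may be tuned freely to the shape. We consider ReLU networks of any depth with biases, and embeddings whose differential is injective at some point. In this setting, a smooth closed surface carries even one stationary NTK if and only if it is a round sphere, a round projective plane, or a flat torus without complex multiplication. On every non-round closed surface in $\mathbb R^3$, and on every closed negatively curved manifold, stationarity fails even up to a smooth error. Examples mark the limits of this rigidity. A three-manifold carries a stationary NTK that has no transitive group of symmetries. In every dimension at least four, the first few eigenfunctions with equal weights give a stationary NTK for some metric of non-constant scalar curvature.

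## 1 Introduction

Fourier features make the NTK of a neural field shift-invariant, which is desirable for interpolation [3]. Koestler et al. [1] carry this idea to manifolds by using eigenfunctions of the Laplace–Beltrami operator (LBO) as features. They call a kernel stationary if it is a non-negative function of the LBO, and they prove stationarity of their NTK on spheres and closed curves. They also observe numerically that it fails on a cat shape, and suggest general manifolds as a subject for further analysis.

A failure for one embedding leaves much room. A user trains a single network, and may choose its depth, the number of eigenfunctions and their weights. The natural question is therefore whether *some* choice gives a stationary kernel on a given shape. This hypothesis involves only finitely many eigenfunctions, so heat kernel asymptotics do not apply directly. Moreover, the embedding is not known to have constant norm, so the NTK need not be a dot-product kernel.

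Throughout, networks have ReLU activations and biases. Embeddings are non-degenerate, meaning that their differential is injective somewhere. Our **contributions** are:

- We give a **criterion in every dimension $n\ge2$** for one NTK to commute with the LBO. It does not depend on the depth, and it forces the embedding to have constant norm (Theorem 1).
- We **classify the closed surfaces** that carry a stationary NTK (Theorem 2). In $\mathbb R^3$ only the round sphere does, so there the theorem of [1] cannot be extended at all.
- We obtain a **lower bound**: on non-round surfaces in $\mathbb R^3$ and in negative curvature, the off-diagonal coefficients of the NTK cannot decay faster than every power (Corollary 1).
- We construct **stationary NTKs on non-homogeneous manifolds** of every dimension $n\ge3$ (Theorems 3 and 4).

Section 3 fixes notation, Section 4 proves the rigidity results, and Section 5 gives the examples. Lemmas on the ReLU recursion and on kernels of finite rank are proved in the supplementary material.

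## 2 Related Work

**Neural Tangent Kernels.** The NTK is due to Jacot et al. [2], and its ReLU form rests on the formulas of Cho and Saul [4]. Tancik et al. [3] prove stationarity for Fourier features. The closest earlier result is Theorem 1 of [1], to which we prove a converse. The square-root singularity of the ReLU NTK for inputs of constant norm is well known, see Bietti and Bach [5]. We use a finer property: when the norm varies, every layer contributes a different square root.

**Spectral Rigidity.** Wang, Wyman and Xi [6] show that a closed surface is a round sphere, a round projective plane or a flat torus if $\sum\phi_i^2$ is constant over *every* eigenspace. We reach the same list from one finite embedding. Cheng [7] characterizes the round metric on $\mathbb S^2$ by three first eigenfunctions with constant square sum, see also [8]. Constant norm alone cannot suffice in our setting, because minimal surfaces in spheres are immersed by eigenfunctions [9] and exist in every genus [10].

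**Products of Eigenfunctions.** Schildkraut and Speciel [11] and Greilhuber and Speciel [12] deduce flatness from sparsity of all products in an eigenbasis. The latter also deform $\mathbb S^7$ along Killing fields into metrics that are not locally homogeneous but share an eigenbasis with the round one. Theorems 3 and 4 likewise deform along Killing fields. In addition, they must control every coincidence of eigenvalues.

**Submanifold Geometry.** For isometric embeddings, our criterion says that each chord meets the tangent spaces at its ends at equal angles. Boas [13] studied this condition for hypersurfaces. The end of the proof of Proposition 1 adapts a classical argument about eigenfunction embeddings of harmonic manifolds [14, 15].

## 3 Background

### 3.1 The Laplace–Beltrami Operator

Let $(\mathcal M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $n\ge2$. We use the sign $\Delta=\operatorname{div}\nabla$. Let $\phi_i$ be any real orthonormal eigenbasis, with $\Delta\phi_i=-\lambda_i\phi_i$ and $0=\lambda_0<\lambda_1\le\cdots$. For a kernel $f(p,q)$ put
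$$Df=\Delta_pf-\Delta_qf,\qquad A[f]=|\nabla_pf|^2-|\nabla_qf|^2 .$$
We write $f\simeq0$ if $f$ is smooth and vanishes to infinite order on the diagonal $p=q$.

We identify symmetric 2-tensors with endomorphisms using $g$. Such a tensor $T$ is *Killing* if $(\nabla_vT)(v,v)=0$ for all $v$. Equivalently, $T(\dot c,\dot c)$ is constant along each geodesic $c$.

We use the classical Liouville normal form (see [16]). On a surface, near any point where a Killing tensor has distinct eigenvalues $X>Y$, there are coordinates in which
$$X=X(x),\qquad Y=Y(y),\qquad g=(X-Y)(dx^2+dy^2).\tag{1}$$

### 3.2 Intrinsic Neural Fields and Their NTK

An *embedding* is a map $\gamma=(a_1\phi_1,\dots,a_d\phi_d)$ with $a_i\ge0$. Thus $\Delta\gamma=-\Lambda\gamma$ for a constant diagonal matrix $\Lambda$. We set
$$u(p,q)=\langle\gamma(p),\gamma(q)\rangle,\qquad s=|\gamma|^2,\qquad G=\langle d\gamma,d\gamma\rangle .$$
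Since $Du=0$, every smooth function $h$ satisfies
$$D(h\circ u)=h''(u)\,A[u].\tag{2}$$

The embedding is *admissible* if $\lambda_i=\lambda_j$ implies $a_i=a_j$, where $a_i=0$ for $i>d$. This is the setting of the proof in [1]. Our constructions are admissible, while our obstructions hold for arbitrary weights.

The embedding is *non-degenerate* if $d\gamma$ has rank $n$ at some point. By the constant rank theorem, this holds whenever $\gamma$ separates points.

Fix a number $L\ge1$ of hidden layers and a bias scale $\beta>0$. We absorb the input normalization into the weights $a_i$. Start from $\Sigma^1=\Theta^1=u+\beta^2$, and define $\rho_l>0$ and $\theta_l\in[0,\pi]$ by
$$\rho_l(p)^2=\Sigma^l(p,p),\qquad \Sigma^l(p,q)=\rho_l(p)\rho_l(q)\cos\theta_l .$$
The recursion of [2, 4] is
$$\begin{aligned}\Sigma^{l+1}&=\tfrac12\Sigma^l+\beta^2+\tfrac1{2\pi}\rho_l(p)\rho_l(q)(\sin\theta_l-\theta_l\cos\theta_l),\\ \Theta^{l+1}&=\big(\tfrac12-\tfrac{\theta_l}{2\pi}\big)\Theta^l+\Sigma^{l+1}.\end{aligned}\tag{3}$$
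The NTK is $k=\Theta^{L+1}$. It is continuous and positive semidefinite. (The appendix of [1] has an extra $\beta^2$ in the factor multiplying $\Theta^l$. This would only change constants below.)

Suppose that $s$ is a positive constant. Then $k=h(u)$, where $h$ is continuous on $[-s,s]$ and analytic on $[-s,s)$. Near $u=s$,
$$h(u)=h_0(u)+\sqrt{s-u}\;h_1(u),\qquad h_0,h_1\text{ analytic},\quad h_1(s)<0.\tag{4}$$
A proof is included as Lemma 5.

## 4 Stationarity of a Single Field

**Definition 1.** For a continuous symmetric kernel $k$, let $c_{ij}=\iint\phi_i(p)k(p,q)\phi_j(q)\,dp\,dq$.

- The kernel is **stationary** [1] if $c_{ij}=\hat k(\lambda_i)\delta_{ij}$ for some function $\hat k\ge0$.
- It **commutes** if $c_{ij}=0$ whenever $\lambda_i\ne\lambda_j$. Equivalently, $Dk=0$ as a distribution.
- It **commutes up to smoothing** if it is the sum of a commuting kernel and a smooth kernel.

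Each property implies the next. The last implies that $Dk$ is smooth.

### 4.1 Theory in Every Dimension

Let $\rho=\sqrt{s+\beta^2}$, and consider the unit vector $\nu=(\gamma,\beta)/\rho$. Put
$$z=\langle\nu(p),\nu(q)\rangle=\cos\theta_1,\qquad G_1=\langle d\nu,d\nu\rangle,\qquad V=\Delta\rho/\rho .$$
The open set $\Omega=\{\det G_1>0\}$ is the set where $d\gamma$ has rank $n$. The following lemma removes the network from the problem. It is proved in Appendix B.

**Lemma 1.** *If $k$ commutes up to smoothing, then every non-empty open subset of $\Omega$ contains a non-empty open set $U$ such that $V$ is constant on $U$ and $A[z]=0$ on $U\times U$.*

**Theorem 1.** *Let $\gamma$ be non-degenerate and let $k$ be its ReLU NTK (3).*

*(a) If $k$ commutes up to smoothing, then $\gamma$ is an immersion, $s$ and $\det G$ are constant, $G^{-1}$ is Killing, and $A[u]\simeq0$.*

*(b) The kernel $k$ commutes if and only if $s$ is constant and $|\nabla_pu|=|\nabla_qu|$ on $\mathcal M\times\mathcal M$.*

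*Proof.* (a) Work on a set $U$ from Lemma 1. Let $c$ be a geodesic with $\dot c(0)=v$, and let $e_i$ be a parallel orthonormal frame along it. Put $f_i(r)=d\nu(e_i(r))$ and $\delta=\nu(c(r))-\nu(c(0))$. Since $|\nu|=1$,
$$\begin{aligned}0=A[z](c(0),c(r))&=\sum_i\langle f_i(0)-f_i(r),\delta\rangle\,\langle f_i(0)+f_i(r),\delta\rangle\\&=-2r^3\sum_i\langle\nabla^2\nu(v,e_i),d\nu(v)\rangle\,G_1(e_i,v)+O(r^4).\end{aligned}$$
Hence $(\nabla_{G_1v}G_1)(v,v)=0$. Substituting $v=G_1^{-1}w$ shows that $G_1^{-1}$ is Killing. Polarizing the same identity and contracting two arguments with $G_1^{-1}$ gives
$$G_1\nabla\log\det G_1+2\operatorname{div}G_1=0.\tag{5}$$

Let $\tilde\Lambda=\Lambda\oplus0$. The eigenvalue equation reads
$$\Delta\nu+2\,d\nu(\nabla\log\rho)=-(\tilde\Lambda+V)\nu .$$
Pairing it with $\nu$ gives $\operatorname{tr}G_1=\langle\tilde\Lambda\nu,\nu\rangle+V$. Since $V$ is constant on $U$,
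$$\operatorname{div}G_1=\langle\Delta\nu,d\nu\rangle+\tfrac12d\operatorname{tr}G_1=-2G_1\nabla\log\rho .$$
With (5), this yields $d(\rho^{-4}\det G_1)=0$ on $U$.

The union of the sets $U$ is dense in $\Omega$. By continuity, $G_1^{-1}$ is Killing on $\Omega$, and both $V$ and $\rho^{-4}\det G_1$ are locally constant there. So $\det G_1$ stays positive on the closure of each component of $\Omega$. These components are therefore closed, and $\Omega=\mathcal M$.

Now $V$ is constant. Integrating $\Delta\rho=V\rho$ gives $V=0$, so $\rho$ and $s$ are constant. Consequently $G_1$ and $A[z]$ are positive constant multiples of $G$ and $A[u]$. All derivatives of $A[u]$ vanish on a dense subset of the diagonal, so $A[u]\simeq0$.

(b) If $k$ commutes, then $s$ is constant by (a). By (2), $h''(u)A[u]=0$ where $u<s$. By (4) and analyticity, $h''$ has only isolated zeros in $[-s,s)$. So $A[u]=0$ wherever $du\neq0$, by continuity, and trivially where $du=0$.

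Conversely, suppose that $s$ is constant and $A[u]=0$. By (2), every polynomial in $u$ commutes. The kernel $k=h(u)$ is a uniform limit of such polynomials. ∎

If $G$ is a constant multiple of $g$, we rescale $g$ so that $G=g$. Then $B=\nabla^2\gamma$ is the second fundamental form of $\gamma$. The expansion of chord length in terms of arc length gives, for unit vectors $v$,
$$u(p,\exp_prv)=s-\tfrac12r^2+\tfrac1{24}|B(v,v)|^2r^4+O(r^5).\tag{6}$$

**Lemma 2.** *Assume the conclusions of Theorem 1(a) and $G=g$. Suppose that, for all unit vectors $v$,*
$$u(p,\exp_prv)=F(r)+r^mW(v)+O(r^{m+1}),$$
*where $F$ is an even polynomial and $m\ge4$. Then $W$ is invariant under the geodesic flow.*

*Proof.* The kernel $w=u-F(\operatorname{dist})$ is smooth near the diagonal and vanishes there to order $m$. Take $p=c(\tau)$ and $q=c(\tau+r)$ on a unit-speed geodesic. The two gradients of the distance are $-\dot c(\tau)$ and $\dot c(\tau+r)$. Since $F'(r)=-r+O(r^3)$ and $A[w]=O(r^{2m-2})$,
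$$A[u]=-2F'(r)\frac{d}{d\tau}w(c(\tau),c(\tau+r))+A[w]=2r^{m+1}\frac d{d\tau}W(\dot c(\tau))+O(r^{m+2}).$$
The claim follows from $A[u]\simeq0$. ∎

**Proposition 1.** *If the geodesic flow has a dense orbit in the unit tangent bundle, then no non-degenerate embedding has an NTK that commutes up to smoothing.*

This covers all metrics of negative sectional curvature, since their geodesic flows are ergodic [17].

*Proof.* Suppose otherwise. The invariant function $G^{-1}(v,v)$ is constant on unit vectors, so we may assume $G=g$. Starting from (6), apply Lemma 2 repeatedly. Each $W$ is constant, and it is zero for odd $m$ because then $W(-v)=-W(v)$. Thus the Taylor series of $u(p,\exp_prv)$ in $r$ does not depend on $(p,v)$.

For a unit-speed geodesic $c$, put $y=\gamma\circ c$. It follows that all inner products $\langle y^{(i)},y^{(j)}\rangle$ are constants independent of $c$. The Gram matrix of $y,y',\dots,y^{(d)}\in\mathbb R^d$ is singular, and a null vector gives a linear differential equation for $y$ with constant coefficients. So $y$ is analytic, and $\langle y(\tau),y(\tau+r)\rangle=F(r)$ for one function $F$ and all $c,\tau,r$.

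Every closed manifold has a closed geodesic, by the Lyusternik–Fet theorem. If its length is $\ell$, then $F(\ell)=s$, so every curve $y$ has period $\ell$. Since $\gamma$ immerses a compact manifold, the pair $(y(0),y'(0))$ comes from only finitely many unit vectors. Two of the vectors $\dot c(j\ell)$, $j\in\mathbb Z$, therefore coincide. Every geodesic is closed, which excludes a dense orbit. ∎

### 4.2 Theory on Surfaces

**Lemma 3.** *If $n=2$ and the conclusions of Theorem 1(a) hold, then the Gauss curvature $K$ is constant.*

*Proof.* Suppose first that $G^{-1}$ has distinct eigenvalues somewhere. In the coordinates (1), the product $X(x)Y(y)$ is a positive constant. So $X$ and $Y$ are locally constant, and $g$ is flat there. The set where the eigenvalues differ is then open and closed, and $\mathcal M$ is flat. In the remaining case we may assume $G=g$.

*A second Killing tensor.* Let $H=\Delta\gamma=-\Lambda\gamma$, and define
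$$S=\langle H,B\rangle=\langle\Lambda\,d\gamma,d\gamma\rangle,\qquad T(v,w)=\sum_i\langle B(v,e_i),B(w,e_i)\rangle .$$
The normal derivative $C=\nabla^\perp B$ is totally symmetric by the Codazzi equation. Lemma 2 and (6) give $\langle C(v,v,v),B(v,v)\rangle=0$. Applying the Euclidean Laplacian in $v$ yields
$$6\langle\nabla_vH,B(v,v)\rangle+2\langle C(v,v,v),H\rangle+6(\nabla_vT)(v,v)=0.\tag{7}$$
Differentiating the two expressions for $S$ gives
$$\langle\nabla_vH,B(v,v)\rangle+\langle H,C(v,v,v)\rangle=(\nabla_vS)(v,v)=-2\langle\nabla_vH,B(v,v)\rangle .$$
So the first two terms of (7) cancel, and $T$ is Killing. In particular, $\operatorname{div}T=-\frac12d\operatorname{tr}T$.

We also have $\operatorname{tr}S=|\Lambda\gamma|^2$ and
$$\operatorname{div}S=-\langle\Lambda^2\gamma,d\gamma\rangle+\tfrac12d\operatorname{tr}S=0 .$$
The divergence and the trace of the Gauss equation $Kg=S-T$ now give
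$$2K=\operatorname{tr}T+\text{const},\qquad 4K=|\Lambda\gamma|^2+\text{const}.\tag{8}$$

Assume that $dK\ne0$ on an open set $U$, which we shrink as needed. We derive two incompatible statements about the functions $\Delta^jK$ on $U$.

*They span a finite-dimensional space.* By Lemma 7 we may assume $A[u]=0$ on $U\times U$. Then $D(u^2)=0$ there by (2). So the finite-dimensional space
$$\mathcal P=\operatorname{span}\{u(\cdot,q)^2|_U:q\in U\}$$
is invariant under $\Delta$. It contains $\langle Z\gamma,\gamma\rangle|_U$ for every symmetric matrix $Z$, as one sees by projecting $Z$ onto the span of the matrices $\gamma(q)\gamma(q)^\top$, $q\in U$. Since $|\gamma|^2$ is constant, (8) gives $K\in\mathcal P$.

*They are linearly independent.* A Killing tensor $\mu g$ has constant $\mu$. By (8), $T$ is therefore not scalar on any open subset of $U$, and we may use the coordinates (1) for $T$. After replacing $(X,Y,x,y)$ by $(-Y,-X,y,x)$ if necessary, we have $X'\neq0$ and $2K=e(X+Y)+c$, with $e=\pm1$ and $c$ constant.

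Write $X'^2=Q(X)$ and $\omega=X-Y$. The curvature of (1) satisfies $2K\omega^3=X'^2+Y'^2-\omega(X''-Y'')$. For fixed $y$, this is the differential equation
$$Q-\tfrac12\omega Q'=e\omega^4+(2eY+c)\omega^3-Y''\omega-Y'^2 .$$
Its solutions are
$$Q=-e\omega^4-2(2eY+c)\omega^3+c'(y)\omega^2-2Y''\omega-Y'^2 ,$$
with an arbitrary coefficient $c'(y)$. Thus $Q$, which does not depend on $y$, is a quartic polynomial with leading coefficient $-e$. Evaluating this polynomial at $\omega=0$ gives $Q(Y)=-Y'^2$ and $Q'(Y)=-2Y''$. For a symmetric polynomial $f(X,Y)$ we obtain
$$\Delta f=\frac{Q(X)f_{XX}+\frac12Q'(X)f_X-Q(Y)f_{YY}-\frac12Q'(Y)f_Y}{X-Y}.$$

The numerator is antisymmetric, so $\Delta f$ is again a symmetric polynomial. If $f$ has degree $m$, then $\Delta f$ has degree at most $m+1$. Its coefficient of $X^{m+1}$ is $-e\,m(m+1)$ times the coefficient of $X^m$ in $f$. On a line $y=\text{const}$, the function $\Delta^jK$ is therefore a polynomial in $X$ of degree exactly $j+1$. These functions are linearly independent, a contradiction. ∎

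**Lemma 4.** *If $\mathcal M$ is a flat surface and the conclusions of Theorem 1(a) hold, then $\mathcal M$ is a torus and $u(p,q)=f(q-p)$ for a trigonometric polynomial $f$.*

*Proof.* Lift everything to $\mathbb R^2$, where $\gamma$ is a trigonometric polynomial. For a dense set of directions, a continuous lattice-periodic function that is constant in that direction is constant. Applied to $G^{-1}(v,v)$, this shows that $G$ is constant.

Expand $u(m-\frac v2,m+\frac v2)=\sum_ju_j(m,v)$ into homogeneous polynomials in $v$. Then
$$u_0=s,\qquad u_1=0,\qquad u_2=-\tfrac12G(v,v),\qquad A[u]=-2\nabla_mu\cdot\nabla_vu .$$
Suppose that $u_j$ is the first term depending on $m$. The part of degree $j+1$ of $A[u]\simeq0$ reads $Gv\cdot\nabla_mu_j=0$. So $u_j$ is independent of $m$ for a dense set of $v$, and hence for all $v$. This contradiction proves $u(p,q)=f(q-p)$.

A Klein bottle has a deck transformation $(x,y)\mapsto(x+\ell,-y)$. It would give $f(\ell,-2y)=s$, that is, $\gamma(\ell,-2y)=\gamma(0,0)$ for all $y$. This is impossible for an immersion. ∎

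A flat torus has eigenfunctions $e^{i\xi\cdot p}$, with $\xi$ in a lattice $\Gamma$. It has *complex multiplication* if the quadratic form $|\xi|^2$ on $\Gamma$ is a real multiple of a rational form. The square and hexagonal tori are examples.

**Theorem 2.** *Let $\mathcal M$ be a closed surface, and consider the ReLU NTK (3) for any $L\ge1$ and $\beta>0$.*

*(a) If the NTK of one non-degenerate embedding commutes up to smoothing, then $\mathcal M$ is a round sphere, a round projective plane or a flat torus. On these surfaces, the NTK of every admissible embedding commutes.*

*(b) A non-degenerate embedding with stationary NTK exists if and only if $\mathcal M$ is a round sphere, a round projective plane or a flat torus without complex multiplication. It can then be chosen admissible.*

*Proof.* (a) The curvature is constant by Lemma 3. Proposition 1 excludes $K<0$, and Lemma 4 excludes the Klein bottle.

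On the sphere, admissible embeddings have stationary NTKs by [1, Theorem 1]. Using only even harmonics gives the same on the projective plane. On a torus, an admissible embedding gives a convolution kernel, which commutes.

(b) On the sphere and the projective plane, use the harmonics of degree one and two, respectively. It remains to treat tori.

*Without complex multiplication.* Write $|\xi|^2=\sum_i\alpha_iq_i(\xi)$ on $\Gamma$, with non-zero rational forms $q_i$ and rationally independent numbers $\alpha_i$. Then $|\xi|=|\xi'|$ implies $q_1(\xi)=q_1(\xi')$. The form $q_1$ is not proportional to $|\xi|^2$. Diagonalizing it in orthonormal coordinates shows that $\xi'\in\{\pm\xi,\pm\sigma\xi\}$ for a fixed reflection $\sigma$.

If $\Gamma\cap\sigma\Gamma$ has rank at most one, then $\sigma$ acts on it by a sign. Every eigenspace then has only the frequencies $\pm\xi$, so every admissible embedding has a stationary NTK.

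If $\Gamma\cap\sigma\Gamma$ has rank two, use the full eigenspaces of two independent vectors in it. The Fourier coefficients of $u$, and hence of $k=h(u)$, are then even, $\sigma$-invariant and supported in $\Gamma\cap\sigma\Gamma$. So they depend only on $|\xi|$.

*With complex multiplication.* Suppose that $k$ is stationary. By Lemma 4, $k(p,q)=\bar k(q-p)$ with $\bar k=h\circ f$. The Fourier coefficients of $f$ are non-negative, and their support generates a lattice $\Gamma_0\subset\Gamma$ of rank two. We have $f=s$ exactly on the dual lattice
$$\Gamma_0^*=\{v:\xi\cdot v\in2\pi\mathbb Z\text{ for all }\xi\in\Gamma_0\}.$$
So $\bar k$ is $\Gamma_0^*$-periodic and analytic outside $\Gamma_0^*$.

Up to a similarity, $\mathbb Q\Gamma\subset\mathbb C$ is an imaginary quadratic field. It is preserved by infinitely many rotations $R$, namely the multiplications by $\zeta/\bar\zeta$ for non-zero $\zeta$ in the field. For each such $R$, the lattices $\Gamma_1=\Gamma_0\cap R^{-1}\Gamma_0$ and $\Gamma_2=R\Gamma_1$ have the same finite index $I$ in $\Gamma_0$. Restricting the Fourier series of $\bar k$ to $\Gamma_i$ gives
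$$\bar k_i(v)=\frac1I\sum_{w\in\Gamma_i^*/\Gamma_0^*}\bar k(v+w).$$
Stationarity implies $\bar k_2(Rv)=\bar k_1(v)$. All terms with $w\neq0$ are analytic near $v=0$, so $\bar k(Rv)-\bar k(v)$ is analytic there.

By (4), $b(Rv)-b(v)$ is analytic as well, where $b=\sqrt{s-f}\;h_1(f)$. On each line $v=\tau v_0$, this difference is also $|\tau|$ times an analytic function, so it vanishes. The map $\eta\mapsto\eta\,h_1(s-\eta^2)$ is injective near $0$. Hence $f(\tau Rv_0)=f(\tau v_0)$ for small $\tau$, and $f\circ R=f$ by analyticity. A non-constant trigonometric polynomial cannot be invariant under infinitely many rotations. ∎

**Corollary 1.** *Let $\mathcal M$ be a smooth closed surface in $\mathbb R^3$ other than a round sphere, or a closed manifold of negative sectional curvature. For every non-degenerate embedding, every $L\ge1$ and every $\beta>0$, there is an $N$ such that the ReLU NTK satisfies*
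$$|c_{ij}|\ge(\lambda_i+\lambda_j)^{-N}$$
*for infinitely many pairs with $\lambda_i\ne\lambda_j$.*

*Proof.* Otherwise $\sum_{\lambda_i\ne\lambda_j}c_{ij}\phi_i(p)\phi_j(q)$ is smooth, by Weyl's law and Sobolev embedding. Then $k$ commutes up to smoothing. In negative curvature this contradicts Proposition 1. For a surface in $\mathbb R^3$, Theorem 2(a) gives constant curvature, so it is a round sphere by Liebmann's theorem. ∎

## 5 Examples

### 5.1 Commutation to Any Finite Order

The smooth error in Theorem 2(a) cannot be replaced by an error of any fixed finite regularity.

**Proposition 2.** *There is a flat Klein bottle on which, for every $N$, some admissible non-degenerate embedding has an NTK that differs from a commuting kernel by a $C^N$ kernel.*

*Proof.* Give $(\mathbb R/2\pi\mathbb Z)^2$ the metric $dx^2+\alpha\,dy^2$ with $\alpha>0$ irrational. Let $\mathcal M$ be its quotient by $\sigma(x,y)=(x+\pi,-y)$. If $F$ is even in each variable, then $F(p-q)$ is the kernel of a function of the LBO on the torus. The same function of the LBO on $\mathcal M$ has the kernel $F(p-q)+F(p-\sigma q)$.

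For $m\ge2$, take
$$F(x,y)=\tfrac13\cos^{2m}(x/2)\,(2+\cos y).$$
Its Fourier coefficients are non-negative. Let $c\le\frac12$ be twice its mean. Then $u=F(p-q)+F(p-\sigma q)-c$ comes from an admissible embedding with $s=1-c$. The embedding is non-degenerate because the Hessian of $F$ at $0$ is. Moreover, $u=s$ only on the diagonal of $\mathcal M$.

The kernel
$$k_0=h(F(p-q)-c)+h(F(p-\sigma q)-c)$$
commutes, and $k-k_0$ is smooth off the diagonal. For small $r=|p-q|$, the second term of $k_0$ is smooth, and $F(p-\sigma q)$ vanishes to order $2m$. By (4), the derivatives of order $j$ of $h(u)-h(F(p-q)-c)$ are $O(r^{2m-1-j})$. Hence $k-k_0\in C^{2m-2}$. ∎

### 5.2 Stationarity without Transitive Symmetry

All surfaces in Theorem 2 are homogeneous. In dimension three, even the kernel itself need not be.

**Theorem 3.** *There are a metric on $\mathbb S^2\times\mathbb S^1$ and an injective admissible embedding, with nine non-zero weights, whose ReLU NTK is stationary for all $L\ge1$ and $\beta>0$ and has the following property. Every homeomorphism preserving the NTK preserves the torus $\text{equator}\times\mathbb S^1$. In particular, the metric is not homogeneous.*

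*Proof.* Write points as $(x,t)$, with $x=(\zeta,y)\in\mathbb C\times\mathbb R$ and $|x|=1$. Let $Z$ generate the rotations $R_\psi(\zeta,y)=(e^{i\psi}\zeta,y)$. Choose algebraically independent $\alpha,\varepsilon>0$ and set
$$g^{-1}=g_{\mathbb S^2}^{-1}+\alpha(\partial_t+\varepsilon Z)^2 .$$
The volume is a constant multiple of the product measure, so $\Delta=\Delta_{\mathbb S^2}+\alpha(\partial_t+\varepsilon Z)^2$. The eigenfunctions $Y_j^m(x)e^{i\ell t}$ have eigenvalues $j(j+1)+\alpha(\ell+\varepsilon m)^2$. Each eigenvalue determines $j$ and $\pm(\ell,m)$.

Up to the order of its coordinates, the map
$$\gamma=\tfrac13\big(2\zeta,\ 2\zeta e^{it},\ \zeta e^{2it},\ \sqrt5\,y,\ 2ye^{it}\big)\in\mathbb C^3\times\mathbb R\times\mathbb C=\mathbb R^9$$
is therefore an admissible embedding. It is injective and has $s=1$.

*Stationarity.* Put $\tau=t-t'$, $a(\tau)=(2+e^{i\tau})/3$ and $\psi=2\arg a$. Then
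$$u=\operatorname{Re}(a^2\zeta\bar\zeta')+|a|^2yy'=|a(\tau)|^2\langle R_{\psi(\tau)}x,x'\rangle .$$
By the Funk–Hecke formula, integrating $h(u)Y_j^m(x')$ over $x'$ gives a function of $\tau$ times $Y_j^m(R_{\psi(\tau)}x)=e^{im\psi(\tau)}Y_j^m(x)$. So each $Y_j^me^{i\ell t}$ is an eigenfunction of the integral operator of $k$. This operator is real and positive semidefinite, so the eigenvalue is non-negative and is shared by the complex conjugate function. Hence $k$ is stationary.

*Symmetries.* Let a homeomorphism $\Phi$ preserve $k$. By (4), $h$ is injective near $s$, so $\Phi$ preserves $u$ on $U\times U$ for every sufficiently small open set $U$. By analyticity, $\gamma(U)$ spans $\mathbb R^9$. Thus $\gamma\circ\Phi=O\gamma$ on $U$ for a unique orthogonal matrix $O$. By connectedness, $O$ does not depend on $U$.

The matrix $O$ preserves $\gamma(\mathcal M)$ and its induced volume. By Theorem 1(a), that volume is a multiple of the product measure. So $O$ commutes with the mean of $\gamma\gamma^\top$, which is
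$$\tfrac1{27}\operatorname{diag}(4,4,4,4,1,1,5,2,2).$$
The entry $5$ occurs only once, so $y\circ\Phi=\pm y$. Finally, isometries preserve every stationary kernel, so they do not act transitively. ∎

### 5.3 Equal Weights and Non-Constant Curvature

The last example uses the plainest embedding of [1]: the first $d$ eigenfunctions with equal weights.

**Theorem 4.** *For every $n\ge4$, there is a metric of non-constant scalar curvature on $\mathbb S^2\times\mathbb T^{n-2}$ such that, for every $a>0$, the embedding $\gamma=a(\phi_1,\dots,\phi_{2n-1})$ is admissible and injective, and its ReLU NTK is stationary for all $L\ge1$ and $\beta>0$.*

*Proof.* Choose algebraic numbers $\alpha_1,\dots,\alpha_{n-2}\in(1,2)$ that are rationally independent together with $1$. Let $Z_1,Z_2$ generate the rotations of $\mathbb S^2$ about the first two axes, and let $Z_i=0$ for $i>2$. Set
$$g^{-1}=\tfrac12g_{\mathbb S^2}^{-1}+\sum_iE_i^2,\qquad E_i=\sqrt{\alpha_i}\,(\partial_{t_i}+\varepsilon Z_i).$$
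As before, $\Delta=\frac12\Delta_{\mathbb S^2}+\sum_iE_i^2$.

*Separating the spectrum.* Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$. For $\ell\in\mathbb Z^{n-2}$, the block $\mathcal H_je^{i\ell\cdot t}$ is invariant under $-\Delta$. Its characteristic polynomial has coefficients in $\overline{\mathbb Q}[\varepsilon]$. At $\varepsilon=0$, its only eigenvalue is $\frac12j(j+1)+\sum_i\alpha_i\ell_i^2$. This number determines the *type* $(j,|\ell_1|,\dots,|\ell_{n-2}|)$ of the block.

For two blocks of different types, the resultant of the characteristic polynomials is thus a non-zero element of $\overline{\mathbb Q}[\varepsilon]$. We choose $\varepsilon$ transcendental. Then every eigenspace lies in the sum of the blocks of a single type.

*The embedding.* Consider the invariant space spanned by $1$, the coordinates $x_1,x_2,x_3$ of $\mathbb S^2$, and all $\cos t_i,\sin t_i$. At $\varepsilon=0$ its $2n$ eigenvalues are less than $2$, and all other eigenvalues exceed $2$. By the min–max principle, this persists for small $\varepsilon$. So $\gamma$ is admissible and injective, and $u$ is a constant multiple of
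$$3\langle x,x'\rangle+2\sum_i\cos(t_i-t_i').$$
The kernel $k=h(u)$ is zonal in $x$ and is an even convolution kernel in each $t_i$. It acts by one non-negative scalar on all blocks of a given type, so it is stationary.

*Curvature.* The projection to the flat torus is a Riemannian submersion with horizontal frame $E_i$. Its fibres are totally geodesic, because the flows of the $E_i$ map fibres isometrically to fibres. They have scalar curvature $1$. O'Neill's formula [18, Ch. 9] gives
$$\operatorname{scal}=1-\tfrac12\big|[E_1,E_2]\big|^2=1-\alpha_1\alpha_2\,\varepsilon^4(1-x_3^2),$$
which is not constant. ∎

## 6 Conclusion

**Discussion.** The obstructions concern smooth closed manifolds, infinite-width ReLU networks with $\beta>0$, and non-degenerate embeddings. They do not exclude approximate stationarity, and we give no bound on the exponent in Corollary 1. In dimensions $n\ge3$ we have a criterion, an obstruction and examples, but no classification. In particular, we do not know whether a three-manifold with a stationary NTK must be locally homogeneous.

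**Conclusion.** In this setting, no choice of eigenfunctions, weights or depth extends the stationarity theorem of [1] to another closed surface in $\mathbb R^3$. Among abstract surfaces, one gains exactly the round projective plane and the flat tori without complex multiplication. A single stationary field forces homogeneity in dimension two, and in no higher dimension.

# Supplementary Material

Appendix A analyzes the singularity of the NTK on the diagonal. Appendix B treats kernels of finite rank and proves Lemma 1.

## A Neural Tangent Kernel

Near $\theta=0$ we have $\theta^2=\chi(1-\cos\theta)$, where $\chi$ is analytic and $\chi(y)=2y+O(y^2)$.

**Lemma 5.** *For inputs of constant squared norm $s>0$, we have $k=h(u)$, where $h$ is continuous on $[-s,s]$, is analytic on $[-s,s)$, and satisfies (4).*

*Proof.* All $\rho_l$ are constant, so every term of (3) is a continuous function of $u$. If $u<s$, then $\theta_1\in(0,\pi)$ because $\beta>0$. The function $\sin\theta+(\pi-\theta)\cos\theta$ decreases strictly from $\pi$ to $0$. Inductively, $0<\Sigma^{l+1}<\rho_{l+1}^2$ and $\theta_{l+1}\in(0,\pi)$. This proves analyticity.

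Put $\eta=\sqrt{s-u}$. By induction, $\Sigma^l$, $\Theta^l$ and $\theta_l$ are analytic in $\eta$ near $0$, with
$$\Sigma^l=\rho_l^2-2^{1-l}\eta^2+O(\eta^3),\qquad\theta_l(0)=0,\qquad\theta_l'(0)>0 .$$
The step uses $\theta_l^2=\chi(1-\cos\theta_l)$ and $\sin\theta-\theta\cos\theta=O(\theta^3)$. Since $(\Theta^1)'(0)=0$,
$$(\Theta^{l+1})'(0)=\tfrac12(\Theta^l)'(0)-\tfrac1{2\pi}\theta_l'(0)\Theta^l(0)<0 .$$
Splitting $\Theta^{L+1}$ into its even and odd parts in $\eta$ gives (4). ∎

The next lemma isolates the first layer where the norm varies. Put
$$P(z)=L+2-(L+1)z^2,$$
so that $P\ge1$ on $[-1,1]$.

**Lemma 6.** *Suppose that $Dk$ is smooth. Let $U\subset\Omega$ be a coordinate ball on which $ds$ does not vanish. Then, on $U\times U$,*
$$E:=P(z)A[z]+(1-z^2)\big(P(z)-2\big)\big(V(p)-V(q)\big)\simeq0 .$$

*Proof.* *Expansions.* Put $v=q-p$ in the chart. We consider functions, defined for small $v\neq0$, of the form $|v|^{-j}F(p,|v|,v/|v|)$ with $F$ smooth up to $|v|=0$. Taylor expansion in $|v|$ assigns to each of them a formal series of functions that are positively homogeneous in $v$. This assignment respects sums, products, derivatives and substitution into analytic functions. For a smooth kernel, it gives the Taylor series in $v$.

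*Sign changes.* Let $b_l=(2^l-1)\beta^2$ and
$$G_l=\frac{G}{s+b_l}-\frac{ds\otimes ds}{4(s+b_l)^2},\qquad N_l=\sqrt{G_l(v,v)},\qquad 1\le l\le L .$$
The form $G_l$ is the pullback of the round metric under $(\gamma,\sqrt{b_l})/\sqrt{s+b_l}$. It is positive definite, since $ds(v)^2\le4s\,G(v,v)$.

At each point of $U$, the forms $(s+b_l)G_l$ are distinct but agree on $\ker ds$, which is non-zero because $n\geq2$. So the $G_l(v,v)$ are pairwise non-proportional irreducible polynomials in $\mathbb R[v]$. By Kummer theory, the $2^L$ products $\prod_{l\in I}N_l$, $I\subset\{1,\dots,L\}$, are linearly independent over $\mathbb R(v)$.

Let $\mathcal R$ be the algebra of functions generated by $C^\infty(U)$, the coordinates of $v$ and all $N_l^{\pm1}$. By this independence, there are automorphisms $\epsilon_l$ of $\mathcal R$ that send $N_l$ to $-N_l$ and fix $C^\infty(U)$, $v$ and the other $N_j$. They preserve homogeneity. They commute with derivatives, because $\partial N_l=N_l\,\partial(N_l^2)/(2N_l^2)$. Acting termwise on series, they therefore commute with $D$, and they fix the series of every smooth kernel.

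*The layers.* We claim that $\Sigma^l$ and $\Theta^l$ have series with terms in $\mathcal R$, that these series are fixed by $\epsilon_j$ for $j\ge l$, and that
$$\rho_l^2=2^{1-l}(s+b_l),\qquad\Sigma^l=2^{1-l}(u+b_l)+O(|v|^3).$$
This is clear for $l=1$. If it holds for $l$, then
$$\theta_l^2=\chi(1-\cos\theta_l)=N_l^2+O(|v|^3),\qquad\theta_l=N_l\,(\theta_l^2/N_l^2)^{1/2}.$$
The series of the last factor begins with $1$ and is fixed by $\epsilon_j$ for $j\ge l$. Hence $\theta_l$ is odd under $\epsilon_l$ and fixed by $\epsilon_j$ for $j>l$. The same holds for $\sin\theta_l-\theta_l\cos\theta_l=O(|v|^3)$. Now (3) gives the claim for $l+1$.

*Removing the layers.* Put $k_l=\Theta^{l+1}+(L-l)\Sigma^{l+1}$, so that $k_L=k$. By (3), as formal series,
$$\tfrac12(1+\epsilon_l)k_l=\tfrac12k_{l-1}+(L-l+1)\beta^2 .$$
The series of $Dk_L$ is fixed by all sign changes. Descending in $l$ gives $Dk_1=2^{L-1}Dk_L$. Hence $D$ annihilates the $\epsilon_1$-odd part of the series of $k_1$. That part is the series of $\frac1{2\pi}\rho(p)\rho(q)\kappa(z)$, where
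$$\kappa(\cos\theta)=L\sin\theta-(L+1)\theta\cos\theta .$$

The chain rule gives
$$D\big(\rho(p)\rho(q)\kappa(z)\big)=\rho(p)\rho(q)\big(\kappa''A[z]+\kappa'J+\kappa\,(V(p)-V(q))\big),$$
with a kernel $J$ that does not depend on $\kappa$. Replacing $\kappa(z)$ by $z$ and using $D(u+\beta^2)=0$ shows that $J=-z(V(p)-V(q))$. Direct differentiation gives
$$\kappa''=\frac{P(z)}{(1-z^2)^{3/2}},\qquad\kappa-z\kappa'=\frac{P(z)-2}{(1-z^2)^{1/2}} .$$
So the series of $E/(1-z^2)^{3/2}$ vanishes. As $E$ is smooth, $E\simeq0$. ∎

## B Kernels of Finite Rank

A kernel has *finite rank* if it equals $\langle a(p),b(q)\rangle$ for smooth maps $a,b$ into some $\mathbb R^N$. Such kernels form an algebra. It contains $u$, $z$, $A[u]$, $A[z]$ and $E$.

**Lemma 7.** *If $f\simeq0$ has finite rank on $U\times U$, then $f=0$ on $U'\times U'$ for some non-empty connected open set $U'\subset U$.*

*Proof.* Let $\mathcal J(q)\subset\mathbb R^N$ be the span of $b(q)$ and all its partial derivatives at $q$. The hypothesis gives $a(p)\perp\mathcal J(p)$. Near a point where $\dim\mathcal J$ is maximal, finitely many of these vectors form a smooth frame of $\mathcal J$. The derivatives of this frame lie in $\mathcal J$ again. So $\mathcal J$ is constant on a small ball $U'$, and $a(p)\perp b(q)$ for all $p,q\in U'$. ∎

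We also use Rosenlicht's unit theorem [19]: *if $\mathfrak A$ and $\mathfrak B$ are finitely generated commutative $\mathbb C$-algebras without zero divisors, then every unit of $\mathfrak A\otimes_{\mathbb C}\mathfrak B$ has the form $a\otimes b$.*

**Lemma 8.** *Let $f>0$ be a kernel on a product of two open intervals. If $f$ and $1/f$ both have finite rank, then $\partial_\tau\partial_{\tau'}\log f=0$.*

*Proof.* Let $\mathfrak A$ be the unital complex algebra generated by the finitely many functions of $\tau$ that occur in $f$ and $1/f$. It is Noetherian. Among the open subintervals of any given interval, choose $I$ so that the ideal of elements vanishing on $I$ is maximal.

Then $\mathfrak A|_I$ has no zero divisors. Indeed, if $ab=0$ on $I$ and $a\not\equiv0$ there, then $b$ vanishes on a subinterval, and hence on $I$ by maximality. Choose $\mathfrak B|_{I'}$ in the same way for $\tau'$.

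The algebra $\mathfrak A|_I\otimes\mathfrak B|_{I'}$ embeds into the functions on $I\times I'$, and $f$ is one of its units. So $f=a(\tau)b(\tau')$ on $I\times I'$. The union of such rectangles is dense, and the claim follows by continuity. ∎

**Proof of Lemma 1.** Let $W\subset\Omega$ be open and non-empty.

*Case 1: $ds=0$ on $W$.* On a ball in $W$, $s$ is a positive constant, $V=0$, and $A[z]$ is a multiple of $A[u]$. By (4),
$$h''=h_0''+(s-u)^{-3/2}h_2(u),$$
with $h_2$ analytic and $h_2(s)\neq0$. Since $Dk$ is smooth, (2) shows that $A[u]/(s-u)^{3/2}$ extends smoothly across the diagonal.

Suppose that at some $p$ the Taylor series of $A[u]$ in $v=q-p$ has a first non-zero term $A_m(v)$. Since $s-u=\frac12G(v,v)+O(|v|^3)$, the quotient $A_m(v)/G(v,v)^{3/2}$ must be a polynomial. This is impossible, because $G(v,v)$ is irreducible. Hence $A[u]\simeq0$, and Lemma 7 provides $U$.

*Case 2: $ds\ne0$ somewhere in $W$.* By Lemmas 6 and 7, $E=0$ on $U\times U$ for some connected open set $U\subset W$. Using $1-z^2=(P-1)/(L+1)$, we rewrite this as
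$$2\big(V(p)-V(q)\big)=P(z)\Big[\big(3-P(z)\big)\big(V(p)-V(q)\big)-(L+1)A[z]\Big].\tag{9}$$
The bracket has finite rank.

Suppose that $dV\neq0$ at a point of $U$. Take $V$ as the first coordinate near that point. Since $n\ge2$, there is a smooth family of regular coordinate curves $c_a(\tau)$ on which $V=a$.

For $a\ne b$, equation (9) shows that the reciprocal of $P\big(z(c_a(\tau),c_b(\tau'))\big)$ has finite rank. By Lemma 8,
$$\partial_\tau\partial_{\tau'}\log P\big(z(c_a(\tau),c_b(\tau'))\big)=0 .$$
By continuity, this also holds for $a=b$. But at $a=b$ and $\tau=\tau'$ we have $z=1$ and $dz=0$, so the left side equals
$$\frac{P'(1)}{P(1)}\,G_1(\dot c_a,\dot c_a)=-2(L+1)\,G_1(\dot c_a,\dot c_a)\ne0 .$$
This contradiction shows that $V$ is constant on $U$. Then (9) gives $A[z]=0$ on $U\times U$. ∎
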